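# Convergence of rank-one minimisation methods with resets and no angle test

Claude

*Autonomous unpublished manuscript*

The convergence theorem of Murtagh and Sargent (1970) restricts the length of every search direction and its angle with the gradient. This paper shows that, for the symmetric rank-one formula, these restrictions are needed only when the matrix is reset. At other steps it is enough that the usual test on the denominator holds and that the step satisfies certain line-search conditions, including a step-length bounded away from 2. The iterates then tend to the stationary set of any function with a compact level set and a Lipschitz gradient, even if the matrices are indefinite. If the corrections to the matrix are also bounded and resets are to the identity, the least gradient in $N$ steps is $O(N^{-1/2})$, with a constant independent of the dimension. Examples show that neither the denominator test nor the limit on the step-length can be omitted.

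## 1. Introduction

Murtagh and Sargent (1970) proved that a variable-metric iteration approaches the stationary set if it reduces the function sufficiently and its matrices satisfy two conditions. Each search direction must be comparable in length with the gradient, and the angle between them must be bounded away from a right angle. The rank-one formula which they used guarantees neither. They judged from their computations that the angle need not be tested, but their theorem does not cover the resulting methods.

Later general theory retains a hypothesis of the same kind. The theorems of Wolfe (1969) and Zoutendijk (1970) give $\liminf\|g_k\|=0$ when the squared cosines of the angles have a divergent sum, and $g_k\to0$ when the cosines are bounded away from zero. Cartis, Sampaio and Toint (2015) obtain the rate $O(N^{-1/2})$ with length and angle conditions at every step.

For particular formulae one may hope to dispense with such hypotheses. Powell (1976) did so for the BFGS formula on convex functions. That method can fail on non-convex functions (Dai, 2002), although Li and Fukushima (2001) recover $\liminf\|g_k\|=0$ by omitting updates of low curvature. The Davidon-Fletcher-Powell method can fail even on uniformly convex functions (Liu et al., 2026).

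Less is known about the rank-one formula, and Nocedal and Wright (2006, Section 6.4) note the absence of a global result like Powell's. Conn, Gould and Toint (1991) assume convergent iterates and uniformly independent steps. Khalfan, Byrd and Schnabel (1993) and Byrd, Khalfan and Schnabel (1996) assume bounded matrices. Ye et al. (2021) and Wang, Fadili and Ochs (2024) treat strongly convex functions, and alter the matrix before each update using constants of the problem.

Theorem 1 below obtains the full conclusion of Murtagh and Sargent with no length or angle condition on the updated matrices. It needs no convexity, and their theorem is the case in which every step is a reset. The updates must pass the standard denominator test, and the steps which produce them must satisfy the conditions of Section 3. With bounded corrections the theorem also gives rates. Theorems 2 and 3 deal with positive-definite matrices and bounded corrections, for which no upper limit on the step-length is needed.

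## 2. The rank-one updating scheme

We write $g_k=g(x_k)$ for the gradient of $f$ at $x_k\in E^n$, and use the Euclidean norm and its induced matrix norm. The steps and gradient differences are

$$p_k=x_{k+1}-x_k=-\alpha_kS_kg_k,\qquad q_k=g_{k+1}-g_k. \tag{1}$$

The rank-one formula is

$$S_{k+1}=S_k+\frac{z_kz_k^T}{z_k^Tq_k},\qquad z_k=p_k-S_kq_k, \tag{2}$$

with $S_{k+1}=S_k$ if $z_k=0$. Whenever it is used, both $S_k$ and $S_{k+1}$ are understood to be symmetric and non-singular. In terms of $B_k=S_k^{-1}$ it reads

$$B_{k+1}=B_k+\frac{r_kr_k^T}{r_k^Tp_k},\qquad r_k=q_k-B_kp_k. \tag{3}$$

The customary protection against a small denominator (Conn, Gould and Toint, 1991; Nocedal and Wright, 2006) is to update only if

$$|r_k^Tp_k|\geqslant\tau\|r_k\|\,\|p_k\|, \tag{4}$$

where $0<\tau\leqslant1$ is fixed. The matrix $B_k$ need not be formed for this purpose, since (1) gives

$$g_{k+1}=(1-\alpha_k)g_k+r_k. \tag{5}$$

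Murtagh and Sargent used instead a test of the form $|z_k^Tq_k|\geqslant z_k^Tz_k/\beta$, that is

$$\|S_{k+1}-S_k\|\leqslant\beta. \tag{6}$$

This bounds the individual corrections but not the matrices.

## 3. Conditions ensuring convergence

Throughout, $f$ is defined on $U\subset E^n$ and satisfies:

(i) The set $\Omega=\{x\in U\mid f(x)\leqslant f(x_0)\}$ is closed and bounded.

(ii) $f$ is continuously differentiable on an open set containing $\Omega$, and $\|g(x)-g(y)\|\leqslant\Lambda\|x-y\|$ for $x,y\in\Omega$.

These hold under the assumptions of Murtagh and Sargent, because continuous second derivatives on an open set make the gradient Lipschitz on each compact subset. We put

$$\Omega^*=\{x\in\Omega\mid g(x)=0\},\qquad \Delta=f(x_0)-\min_\Omega f,\qquad D_k=-g_k^Tp_k.$$

Fix $\epsilon,\eta\in(0,1)$, $a\in(0,1]$ and positive constants $\rho,\delta,M$. The length and angle conditions are

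$$\|S_kg_k\|\geqslant\rho\|g_k\|,\qquad |g_k^TS_kg_k|\geqslant\delta\|g_k\|\,\|S_kg_k\|. \tag{7}$$

Murtagh and Sargent require these at every step, together with an upper bound on $\|S_kg_k\|/\|g_k\|$ and the decrease

$$f(x_k)-f(x_{k+1})\geqslant\epsilon D_k>0. \tag{8}$$

Very short steps must also be excluded, and we do this by requiring

$$\text{either}\quad|\alpha_k|\geqslant a\quad\text{or}\quad g_{k+1}^Tp_k\geqslant-\eta D_k. \tag{9}$$

The first alternative is used tacitly in their proof, and the second is Wolfe's.

**Theorem 1.** *Let $f$ satisfy (i) and (ii), let $S_0$ satisfy (7), and let every step (1) satisfy (8) and (9). Suppose that each step is of one of two kinds:*

- *a **reset**, after which $S_{k+1}$ is any matrix satisfying (7) at $x_{k+1}$;*
- *an **update**, after which $S_{k+1}$ is given by (2), and for which (4) holds and*

$$0<\alpha_k\leqslant2-a,\qquad |g_{k+1}^Tp_k|\leqslant MD_k. \tag{10}$$

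*Then:*

*(a) $g_k\to0$, and the distance $d(x_k,\Omega^*)$ tends to zero.*

*(b) If the updates also satisfy (6), then $\sum_k\|g_k\|^2\leqslant Cn^2\Delta$.*

*(c) If the updates satisfy (6), and $S_0$ and all reset matrices are symmetric with eigenvalues at least $1/\nu>0$, then for every $N\geqslant1$*

$$\min_{k\leqslant N}\|g_k\|\leqslant C\sqrt{\Delta/N}.$$

*The constants $C$ depend only on $\Lambda,\epsilon,\eta,a,\rho,\delta,M,\tau,\beta$ and, in (c), $\nu$. In particular they do not depend on $n$.*

If a zero gradient is reached, the sequence is continued by null steps. These, and the step which reached it, are counted as resets to $S_0$.

The proof is given in Appendices 1 and 2. The bound in (c) counts steps, not the evaluations made within a line search. Its order is the best that can hold independently of dimension for functions with Lipschitz gradients (Carmon et al., 2020).

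The argument rests on equation (5). If $\alpha_k$ is away from 0 and 2, and the correction to $B_k$ is moderate, then $\|r_k\|^2$ is at most a multiple of $D_k$. The gradient therefore contracts, apart from a square-summable error, however poor the angle may be.

The difficulty lies in very short steps and very large corrections. We show that the former push eigenvalues of $B_k$ upwards through one bounded interval, while the latter pull them downwards through a much longer one. Neither process can continue for long, and they cannot sustain each other. The use of a scalar function of the matrix for such accounting goes back to Powell (1976) and Byrd and Nocedal (1989). Here the functions are bounded, which makes the estimates independent of the size and signature of the matrix.

## 4. Positive-definite matrices

Murtagh and Sargent accept an update only if it preserves positive-definiteness and satisfies (6). In that case the upper limit on $\alpha_k$ can be removed, provided that the line search achieves the strong Wolfe condition

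$$|g_{k+1}^Tp_k|\leqslant\eta D_k. \tag{11}$$

**Theorem 2.** *Let $f$ satisfy (i) and (ii), let all $S_k$ be symmetric and positive-definite, let $S_0$ satisfy (7), and let every step (1) satisfy (8) and (11). Suppose that each $S_{k+1}$ either satisfies (7), or is given by (2) with (4) and (6) holding. Then*

$$\sum_k\|g_k\|^2\leqslant C\Delta,$$

*where $C$ depends only on $\Lambda,\epsilon,\eta,\rho,\delta,\tau,\beta$. In particular $d(x_k,\Omega^*)\to0$.*

With exact searches, a weaker conclusion holds without (4).

**Theorem 3.** *Suppose that the hypotheses of Theorem 2 hold with (4) omitted, and that $g_{k+1}^Tp_k=0$ for all $k$. Then $\liminf\|g_k\|=0$.*

Both theorems are proved in Appendix 3. Theorem 3 applies to Algorithm 1 of Murtagh and Sargent with resets to the identity and no rescaling, as long as the line minima are found exactly and satisfy (8). For that algorithm it justifies leaving out the angle test.

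## 5. Choice of step-length and algorithm

The conditions on the step can be met along any downhill direction if $\epsilon\leqslant\eta$. The argument is the familiar one (cf. Moré and Thuente, 1994). Suppose that $Q=g_k^TS_kg_k>0$, and put

$$\psi(\alpha)=f(x_k-\alpha S_kg_k)-f(x_k)+\epsilon\alpha Q.$$

Take the largest interval $[0,\bar\alpha]\subset[0,1]$ on which the point stays in $\Omega$ and $\psi\leqslant0$, and let $\alpha_k$ minimise $\psi$ there. Since $\psi'(0)<0$ we have $\psi(\alpha_k)<0$. Hence either $\psi'(\alpha_k)=0$, or $\alpha_k=1$ and $\psi'(1)\leqslant0$. Step 1 of the following procedure is therefore always possible.

*Algorithm* (starting from $S_0=I$, with $M\geqslant1$)

1. Find $\alpha_k\in(0,1]$ satisfying (8) and $g_{k+1}^Tp_k\leqslant\eta D_k$, and also satisfying (11) if $\alpha_k<1$.
2. Test (4) and $|g_{k+1}^Tp_k|\leqslant MD_k$. Test also that (2) defines a non-singular matrix with $g_{k+1}^TS_{k+1}g_{k+1}>0$.
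3. If the tests are passed accept this matrix, and otherwise set $S_{k+1}=I$.

Theorem 1(a) applies with $a=1$, and (b) and (c) apply if (6) is added to the tests. No constant of the function has to be known. The test involving $M$ can fail only after a unit step with $q_k^Tp_k<0$, so it is redundant if $S_{k+1}$ is required to be positive-definite.

## 6. Discussion of examples

In each example $x=(\xi,\zeta)$ and there are no resets. In Examples 1 and 2 the formula for $f$ is used on $|\xi|,|\zeta|\leqslant2$, and $f$ is continued smoothly outside this square so that its level sets are bounded.

*Example 1. Failure of the angle condition*

Let $f=\xi\zeta-\xi^3/3$ and $\alpha_k=\frac12$. With $s=2^{-k-3}$, equations (1) and (2) are satisfied by

$$x_k=(s,4s^2),\qquad S_k=\begin{pmatrix}0&1\\1&3s\end{pmatrix}.$$

Here $g_k=(3s^2,s)$, $p_k=-(s/2,3s^2)$, $r_k=(-3s^2/4,0)$ and $D_k=9s^3/2$. The function decreases by $77D_k/108$, we have $g_{k+1}^Tp_k=-5D_k/12$, and (4) holds with $\tau=\frac45$. Thus Theorem 1 applies.

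The cosine of the angle between $-g_k$ and $p_k$ is at most $9s$, so the squared cosines have a finite sum. The hypotheses of Theorem 1 therefore imply neither the angle condition in (7) nor Zoutendijk's condition. The limit in this example is a saddle point, which the original theorem also permits.

*Example 2. The limit on the step-length*

Let $f=\zeta(3\xi+\xi^3)/4$ and $\alpha_k=2$. With $s=2^{-k}$, equations (1) and (2) are satisfied by

$$x_k=(-1)^k(1,s),\qquad S_k=\begin{pmatrix}0&1\\1&-3s/4\end{pmatrix}.$$

Apart from the common factor $(-1)^k$ we have $g_k=(3s/2,1)$, $p_k=-(2,3s/2)$ and $r_k=(3s/4,0)$. Hence $D_k=9s/2$, the function decreases by $D_k/9$, and $g_{k+1}^Tp_k=2D_k/3$. Conditions (4) and (6) hold with $\tau=\frac45$ and $\beta=\frac38$.

Nevertheless $\|g_k\|\geqslant1$ for all $k$. So $2-a$ cannot be replaced by 2 in Theorem 1, and positive-definiteness cannot be dropped from Theorem 2.

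*Example 3. The need for the denominator test*

Let $f=F(\xi)+\zeta+\frac12\min(\zeta,0)^2$. Here $F$ is even, and for $\xi>0$ its derivative is the piecewise linear function through the points $2^j(\frac{26}{15},\frac95)$ and $2^j(\frac{28}{15},2)$, for all integers $j$. The slopes of $F'$ are 1 and $\frac32$, so $f$ is convex and satisfies (i) and (ii).

Start at $x_0=(\frac{28}{15},0)$, and let $\alpha_k$ be $\frac2{15}$ for even $k$ and 1 for odd $k$. The first two steps are as follows.

| $k$ | $g_k$ | $(S_{11},S_{12},S_{22})$ | $p_k$ | $q_k^Tp_k/D_k$ |
|---|---|---|---|---|
| 0 | $(2,1)$ | $(1,-1,\frac75)$ | $(-\frac2{15},\frac2{25})$ | $\frac17$ |
| 1 | $(\frac95,1)$ | $(\frac23,-\frac25,\frac8{25})$ | $(-\frac45,\frac25)$ | $\frac8{13}$ |
| 2 | $(1,1)$ | $(1,-\frac12,\frac7{20})$ | | |

With $T=\operatorname{diag}(1,\frac12)$, the pattern repeats according to

$$S_{k+2}=TS_kT,\qquad p_{k+2}=\tfrac12Tp_k,\qquad g_{k+2}=\tfrac12T^{-1}g_k.$$

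All the matrices are positive-definite, and (6) holds with $\beta=\frac32$. Since $f$ is quadratic along each step, (8) and (11) hold with $\epsilon=\frac12$ and $\eta=\frac67$. Yet $g_k\to(0,1)$.

Thus (4) cannot be omitted from Theorem 1 or Theorem 2, and the exact searches of Theorem 3 cannot be replaced by arbitrary searches satisfying (8) and (11). The second derivatives of this function are discontinuous, so the example does not decide whether (4) is needed for smoother functions.

## 7. Conclusions

For the rank-one method with resets, the length and angle conditions of Murtagh and Sargent can be replaced by the standard denominator test, together with conditions on the line search. The conclusion of their theorem is unchanged and indefinite matrices are allowed. With their own test (6) and resets to the identity, the worst-case number of steps has the same order as for steepest descent.

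The constants grow as $\tau$ decreases, and are not meant as estimates of practical performance. Nothing is asserted about the frequency of resets, and a reset may interrupt finite termination on a quadratic function.

## Appendix 1

### Estimates for a single update

Consider a step with $\alpha_k>0$ which satisfies (8), (2) and (4). We drop the suffix $k$, write $+$ for $k+1$, and put

$$b=q^Tp,\qquad e=p^TBp=\alpha D>0,\qquad \ell=\|B_+-B\|.$$

By (3) and (5),

$$r^Tp=b-e=g_+^Tp+(1-\alpha)D,\qquad \|r\|^2=\ell|b-e|. \tag{1.1}$$

If $r\neq0$, let $v=p/\|p\|$, $y=q/\|p\|$ and $u=\pm r/\|r\|$, the sign being chosen so that $c=u^Tv\geqslant\tau$. Then

$$B_+=B\pm\ell uu^T,\qquad B_+v=y,\qquad\|y\|\leqslant\Lambda,\qquad|b-e|=\ell c^2\|p\|^2. \tag{1.2}$$

The sign in the first equation is that of $b-e$, and we call the update *upward* or *downward* accordingly. For an upward update $0<b-e<b\leqslant\Lambda\|p\|^2$, so that

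$$\ell c^2\leqslant\Lambda,\qquad \ell\leqslant\Lambda/\tau^2. \tag{1.3}$$

We use the standard formula

$$\frac{d}{ds}\operatorname{tr}\phi(A+suu^T)=u^T\phi'(A+suu^T)u \tag{1.4}$$

for symmetric $A$ and continuously differentiable $\phi$. We also use the interlacing of eigenvalues under a correction of rank one.

Define

$$\mu=2\Lambda/\tau,\qquad\Gamma=4\pi\Lambda/\tau^3,\qquad\Theta(B)=\operatorname{tr}\arctan(B/\mu).$$

**Lemma 1.** *We have $|\Theta|<n\pi/2$. Any update changes $\Theta$ by at most $\pi$, and an upward update increases it by at least $\pi\ell/\Gamma$.*

*Proof:* The first statement is clear, and the second follows from interlacing. For an upward update put $A=B+suu^T$, where $0\leqslant s\leqslant\ell$. Then $Av=y-(\ell-s)cu$, so (1.3) gives $\|Av\|\leqslant\Lambda+\Lambda/\tau\leqslant\mu$. By the Schwarz inequality,

$$c^2\leqslant u^T(\mu^2I+A^2)^{-1}u\cdot(\mu^2+\|Av\|^2).$$

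Hence by (1.4)

$$\frac{d}{ds}\Theta(A)=\mu\,u^T(\mu^2I+A^2)^{-1}u\geqslant\frac{\tau^2}{2\mu}=\frac\pi\Gamma.$$

Integration over $s$ gives the result. Q.E.D.

Next let $R\geqslant1$ be given, and put

$$K=\max\{8(R+\Lambda),16\Gamma\}/\tau^2,\qquad V=1+8K/\tau.$$

Choose a continuously differentiable $\phi$, with $0\leqslant\phi'\leqslant1$, which vanishes on $(-\infty,R-1]$, has slope 1 on $[R,8K/\tau]$, and is constant on $[V,\infty)$. Let $\Phi(B)=\operatorname{tr}\phi(B)$, so that $0\leqslant\Phi\leqslant nV$.

**Lemma 2.** *An upward update increases $\Phi$ by at most $\ell$, and $\ell\leqslant\Gamma/12$. A downward update does not increase $\Phi$. An update with $\ell>K$ is downward and decreases $\Phi$ by at least $2\Gamma$.*

*Proof:* The first two statements follow from (1.3) and (1.4). If $\ell>K$, the update is downward by (1.3). Put $A=B_++suu^T$, where $0\leqslant s\leqslant\ell$, so that

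$$Av=y+scu.$$

Consider $K/2\leqslant s\leqslant K$. Let $P_1,P_2,P_3$ be the spectral projectors of $A$ for the intervals $(-\infty,R)$, $[R,8K/\tau]$ and $(8K/\tau,\infty)$. Then

$$u^TP_1v=\frac{v^TAP_1v-y^TP_1v}{sc}\leqslant\frac{2(R+\Lambda)}{K\tau}\leqslant\frac\tau4.$$

Also $\|Av\|\leqslant\Lambda+K\leqslant2K$, whence $\|P_3v\|\leqslant\tau/4$. Since $u^Tv\geqslant\tau$, it follows that $u^TP_2v\geqslant\tau/2$. Therefore

$$u^T\phi'(A)u\geqslant\|P_2u\|^2\geqslant\tau^2/4.$$

For all other $s$ the left-hand side is non-negative, so (1.4) gives

$$\Phi(B)-\Phi(B_+)\geqslant K\tau^2/8\geqslant2\Gamma.$$

Q.E.D.

**Lemma 3.** *Let $\theta=a/(1-\eta)\leqslant\frac14$. An update which satisfies (9) with $0<\alpha<a$ is upward. If also $g_+^TS_+g_+>0$, then either $B_+$ has fewer negative eigenvalues than $B$, or $\det B_+/\det B>2$. The first alternative must hold if (6) is satisfied and $\theta\leqslant\tau^2/(8\beta\Lambda)$.*

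*Proof:* By (9) we have $b\geqslant(1-\eta)D$. Hence $e\leqslant\theta b$, and the update is upward. Put

$$t=\det B_+/\det B=1+\ell u^TSu,$$

so that $t\neq0$ and $S_+=S-\ell Suu^TS/t$. Since $S_+q=p$,

$$g_+^TS_+g_+=g^TS_+g-2D+b.$$

Using $Sg=-p/\alpha$ and (1.2), we obtain

$$0<\alpha^2g_+^TS_+g_+=e-\frac{b-e}{t}+\alpha^2(b-2D).$$

As $\alpha^2\leqslant\theta/4$, this gives

$$\frac1t<\frac{e+\alpha^2b}{b-e}\leqslant\frac{5\theta}3<2\theta.$$

Thus either $t<0$ or $t>1/(2\theta)\geqslant2$. If $t<0$ the number of negative eigenvalues changes, and it cannot rise in an upward update.

Finally, if $t>1/(2\theta)$ and (6) holds, then

$$\frac1{8\theta}<\frac t4\leqslant\frac{(t-1)^2}{t}=\ell\,u^T(S-S_+)u\leqslant\frac{\beta\Lambda}{\tau^2}.$$

This is impossible when $\theta\leqslant\tau^2/(8\beta\Lambda)$. Q.E.D.

## Appendix 2

### Proof of Theorem 1

Decreasing $a$ weakens both (9) and (10). We may therefore assume that $\theta=a/(1-\eta)\leqslant\frac14$, and in (b) and (c) that $\theta\leqslant\tau^2/(8\beta\Lambda)$. Take $R=1$ for (a) and (b), and $R=1+\nu$ for (c). Write $\gamma_k=\|g_k\|$, and let $C$ denote constants independent of $n$, as in the statement.

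By (8) the iterates lie in $\Omega$, and

$$\sum_kD_k\leqslant\Delta/\epsilon. \tag{2.1}$$

*Resets.* Suppose that $S_k$ satisfies (7). If $|\alpha_k|\geqslant a$, then $D_k\geqslant a\rho\delta\gamma_k^2$. Otherwise (9) gives

$$(1-\eta)D_k\leqslant q_k^Tp_k\leqslant\Lambda\|p_k\|^2, \tag{2.2}$$

and with $D_k\geqslant\delta\gamma_k\|p_k\|$ this yields $D_k\geqslant(1-\eta)\delta^2\gamma_k^2/\Lambda$. Hence

$$\gamma_k\leqslant C\sqrt{D_k}\quad\text{if $k=0$ or step $k-1$ is a reset.} \tag{2.3}$$

*Three kinds of update.* Call an update *short* if $\alpha_k<a$, *stiff* if $\ell_k>K$, and *regular* otherwise. Short updates are upward and stiff updates are downward, so the classes are disjoint.

By (10) and (1.1), every update has $|r_k^Tp_k|\leqslant(M+1)D_k$ and $\|r_k\|^2\leqslant(M+1)\ell_kD_k$. Equation (5) then gives

$$\gamma_{k+1}\leqslant(1-a)\gamma_k+C\sqrt{D_k}\qquad\text{(regular)}, \tag{2.4}$$

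$$\gamma_{k+1}\leqslant\gamma_k+C\sqrt{\ell_kD_k}\qquad\text{(short)}. \tag{2.5}$$

For a stiff update, (1.2) gives $K\tau^2\|p_k\|^2\leqslant(M+1)D_k$, so that

$$\gamma_{k+1}\leqslant\gamma_k+\Lambda\|p_k\|\leqslant\gamma_k+C\sqrt{D_k}\qquad\text{(stiff)}. \tag{2.6}$$

*Runs.* A *run* is a sequence of consecutive steps, each of which is short or stiff. In a finite run let $N_s$ be the number of stiff steps, and let $L$ be the sum of $\ell_k$ over the short steps. Lemmas 1 and 2 give respectively

$$L\leqslant\Gamma(n+N_s),\qquad 2\Gamma N_s\leqslant nV+L.$$

Combining these,

$$N_s\leqslant n(1+V/\Gamma),\qquad L\leqslant n(2\Gamma+V). \tag{2.7}$$

These bounds hold whatever the matrix at the start of the run.

There is no infinite run. If there were, then by (2.7) its steps would eventually all be short, and the $B_k$ would be bounded. Each of these steps is followed by an update, so $g_{k+1}^TS_{k+1}g_{k+1}>0$ by (8) and (10), and Lemma 3 applies. In a sequence of upward updates the number of negative eigenvalues can fall at most $n$ times. After that $|\det B_k|$ at least doubles at every step, which contradicts boundedness.

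*Blocks.* The steps can therefore be divided into finite blocks. Each block consists of a run, possibly empty, followed by one step which is a regular update or a reset. Let block $j$ comprise the steps $k_j\leqslant k<k_{j+1}$, with $k_0=0$, and put

$$m_j=k_{j+1}-k_j,\qquad E_j=\sum_{k_j\leqslant k<k_{j+1}}D_k,\qquad h_j=\sqrt{\min(n,m_j)\,E_j}.$$

For the run in block $j$ we have $L+N_s\leqslant Cn$ by (2.7), and $L+N_s\leqslant Cm_j$ by (1.3). Summing (2.5) and (2.6) and applying the Schwarz inequality gives

$$\gamma_k\leqslant\gamma_{k_j}+Ch_j\qquad(k_j\leqslant k<k_{j+1}).$$

Applying (2.4) or (2.3) to the last step of the block, we find

$$\gamma_{k_{j+1}}\leqslant(1-a)\gamma_{k_j}+C(h_j+h_{j+1}),$$

while $\gamma_0\leqslant Ch_0$. Since $1-a\geqslant\frac34$, it follows that

$$\gamma_k\leqslant C\sum_{i=0}^j(1-a)^{j-i}h_i\qquad(k_j\leqslant k<k_{j+1}). \tag{2.8}$$

*Part (a).* By (2.1), $\sum h_j^2\leqslant n\Delta/\epsilon$. The right-hand side of (2.8) is a convolution with a summable geometric sequence, so

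$$\sum_j\ \max_{k_j\leqslant k<k_{j+1}}\gamma_k^2\leqslant Cn\Delta. \tag{2.9}$$

Hence $g_k\to0$. Every limit point of $(x_k)$ thus lies in $\Omega^*$, and compactness of $\Omega$ gives $d(x_k,\Omega^*)\to0$.

*Part (b).* By Lemma 3, every short step which is followed by an update now lowers the number of negative eigenvalues. Any other update raises this number by at most one, and a short step never raises it. A run therefore contains at most $n+N_s+1$ short steps. By (2.7) we have $m_j\leqslant Cn$, and (b) follows from (2.9).

*Part (c).* Consider the first $J\geqslant1$ blocks. They contain exactly $J$ steps which are regular updates or resets. Let them contain $N_1$ short steps and $N_2$ stiff steps.

Initially, and after each reset, $B_k$ has no negative eigenvalues and $\Phi(B_k)=0$. Each short step either is followed by a reset, or removes a negative eigenvalue. Negative eigenvalues are created only by regular or stiff steps, one at a time. Therefore

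$$N_1\leqslant J+N_2.$$

Since $\Phi\geqslant0$, Lemma 2 gives

$$2\Gamma N_2\leqslant\frac{\Gamma}{12}(J+N_1).$$

These inequalities imply $23N_2\leqslant2J$, and hence $k_J=J+N_1+N_2\leqslant3J$.

Now sum (2.8) and use the Schwarz inequality and (2.1):

$$\sum_{j<J}\gamma_{k_j}\leqslant C\sum_{j<J}\sqrt{m_jE_j}\leqslant C\sqrt{k_J\Delta}\leqslant C\sqrt{J\Delta}.$$

So $\gamma_{k_j}\leqslant C\sqrt{\Delta/J}$ for some $j<J$. Taking $J=\lceil N/3\rceil$ gives $k_j\leqslant3(J-1)\leqslant N$, and proves (c). Q.E.D.

## Appendix 3

### Proof of Theorem 2

Relations (2.1) and (2.3) hold as before, and (2.2) now holds at every step. Consider an update, in the notation of Appendix 1, and put $\kappa=b/D$. By (11), $1-\eta\leqslant\kappa\leqslant1+\eta$.

The matrix $SB_+$ has $n-1$ eigenvalues equal to 1 and one further eigenvalue $t>0$. The quotient $b/e=p^TB_+p/p^TBp$ lies between 1 and $t$. Consequently

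$$\frac{(b-e)^2}{be}\leqslant t+\frac1t-2=\operatorname{tr}[(S-S_+)(B_+-B)]\leqslant\beta\ell.$$

By (1.2), $\ell\leqslant|b-e|/(\tau^2\|p\|^2)$. Hence

$$|\kappa-\alpha|\,\|p\|^2\leqslant\beta\alpha b/\tau^2, \tag{3.1}$$

and this is trivially true if $r=0$. Since $b\leqslant\Lambda\|p\|^2$, it follows that $\alpha\geqslant a$, where we now define

$$a=\frac{1-\eta}{2+\beta\Lambda/\tau^2}.$$

From (4) and (2.2) we also have

$$\|r\|\leqslant\frac{|\kappa-\alpha|D}{\tau\|p\|}\leqslant C|\kappa-\alpha|\sqrt D. \tag{3.2}$$

If $\alpha\leqslant2-a$, then (5) and (3.2) give $\gamma_+\leqslant(1-a)\gamma+C\sqrt D$.

Suppose instead that $\alpha>2-a$. Since $\kappa\leqslant1+\eta\leqslant2-2a$, we have $a\alpha/2\leqslant\alpha-\kappa\leqslant\alpha$. Then (3.1) gives $\|p\|\leqslant C\sqrt D$, and (3.2) gives $\|r\|\leqslant C\alpha\sqrt D$. From $\alpha g=r-q$ and $\alpha>1$ we obtain $\gamma\leqslant C\sqrt D$. Therefore

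$$\gamma_+\leqslant\gamma+\Lambda\|p\|\leqslant C\sqrt D.$$

Including the resets by means of (2.3), we have at every step

$$\gamma_{k+1}\leqslant(1-a)\gamma_k+C\bigl(\sqrt{D_k}+\sqrt{D_{k+1}}\bigr),$$

and $\gamma_0\leqslant C\sqrt{D_0}$. Thus $\gamma_k\leqslant C\sum_{i\leqslant k}(1-a)^{k-i}\sqrt{D_i}$, and the theorem follows from (2.1). Q.E.D.

### Proof of Theorem 3

We use the equivalence of variable-metric methods under exact searches (Dixon, 1972), which is verified below for the case required, and the trace and determinant argument of Powell (1976). In this proof constants may depend on the sequence.

If infinitely many $S_k$ satisfy (7), the result follows from (2.1) and (2.3). Otherwise we may renumber so that every step is an update. Suppose that $\gamma_k\geqslant\gamma>0$ for all $k$.

We have $q_k^Tp_k=D_k>0$. Also $\alpha_k\neq1$, for otherwise $r_k=g_{k+1}\neq0$ and $r_k^Tp_k=0$, so that (3) would be undefined. Substituting (5) in (3) gives

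$$B_{k+1}=B_k+\frac{q_kq_k^T-\alpha_kg_kg_k^T}{D_k}+\frac{\alpha_k}{1-\alpha_k}\,\frac{g_{k+1}g_{k+1}^T}{D_k}. \tag{3.3}$$

Define positive-definite matrices by $A_0=B_0$ and the BFGS formula

$$A_{k+1}=A_k-\frac{A_kp_kp_k^TA_k}{p_k^TA_kp_k}+\frac{q_kq_k^T}{D_k}.$$

Suppose that $B_k-A_k=\omega_kg_kg_k^T$ for some scalar $\omega_k$, as is true for $k=0$. Then $A_kp_k=-\lambda_kg_k$, where $\lambda_k=\alpha_k-\omega_kD_k$, and $\lambda_k>0$ because $p_k^TA_kp_k=\lambda_kD_k$. It follows that $A_{k+1}$ equals the right-hand side of (3.3) without its last term. The supposition therefore holds for every $k$, and

$$\operatorname{tr}A_{k+1}=\operatorname{tr}A_k-\frac{\lambda_k\gamma_k^2}{D_k}+\frac{\|q_k\|^2}{D_k},\qquad\det A_{k+1}=\frac{\det A_k}{\lambda_k}.$$

Since $S_{k+1}$ is positive-definite and $S_{k+1}q_k=p_k$, condition (6) gives

$$\|q_k\|^2\leqslant\Lambda^2\|p_k\|^2\leqslant\Lambda^2\|S_{k+1}\|D_k\leqslant C(k+1)D_k.$$

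Hence for $N\geqslant1$

$$\operatorname{tr}A_N+\sum_{k<N}\frac{\lambda_k\gamma_k^2}{D_k}\leqslant CN^2. \tag{3.4}$$

In particular $\prod_{k<N}\lambda_k=\det A_0/\det A_N\geqslant(CN^2)^{-n}\det A_0$. The geometric means of $\lambda_0,\ldots,\lambda_{N-1}$ are thus bounded away from zero. Applying the inequality of the arithmetic and geometric means to the sum in (3.4), we obtain

$$(D_0D_1\cdots D_{N-1})^{1/N}\geqslant\frac{\gamma^2}{CN}.$$

The right-hand side has a divergent sum. But Carleman's inequality gives

$$\sum_{N\geqslant1}(D_0D_1\cdots D_{N-1})^{1/N}\leqslant3\sum_kD_k,$$

which is finite by (2.1). This contradiction proves the theorem. Q.E.D.

## References

Byrd, R. H., Khalfan, H. F., and Schnabel, R. B. (1996). Analysis of a Symmetric Rank-One Trust Region Method, *SIAM J. Optim.*, Vol. 6, p. 1025.

Byrd, R. H., and Nocedal, J. (1989). A Tool for the Analysis of Quasi-Newton Methods with Application to Unconstrained Minimization, *SIAM J. Numer. Anal.*, Vol. 26, p. 727.

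Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower Bounds for Finding Stationary Points I, *Math. Programming*, Vol. 184, p. 71.

Cartis, C., Sampaio, Ph. R., and Toint, Ph. L. (2015). Worst-Case Evaluation Complexity of Non-Monotone Gradient-Related Algorithms for Unconstrained Optimization, *Optimization*, Vol. 64, p. 1349.

Conn, A. R., Gould, N. I. M., and Toint, Ph. L. (1991). Convergence of Quasi-Newton Matrices Generated by the Symmetric Rank One Update, *Math. Programming*, Vol. 50, p. 177.

Dai, Y.-H. (2002). Convergence Properties of the BFGS Algorithm, *SIAM J. Optim.*, Vol. 13, p. 693.

Dixon, L. C. W. (1972). Variable Metric Algorithms: Necessary and Sufficient Conditions for Identical Behavior of Nonquadratic Functions, *J. Optim. Theory Appl.*, Vol. 10, p. 34.

Khalfan, H. F., Byrd, R. H., and Schnabel, R. B. (1993). A Theoretical and Experimental Study of the Symmetric Rank-One Update, *SIAM J. Optim.*, Vol. 3, p. 1.

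Li, D.-H., and Fukushima, M. (2001). On the Global Convergence of the BFGS Method for Nonconvex Unconstrained Optimization Problems, *SIAM J. Optim.*, Vol. 11, p. 1054.

Liu, B., Wang, Z., Wen, Z., Yuan, Y., and Zhang, L. (2026). On the Nonconvergence of the DFP Method, arXiv:2608.21708.

Moré, J. J., and Thuente, D. J. (1994). Line Search Algorithms with Guaranteed Sufficient Decrease, *ACM Trans. Math. Software*, Vol. 20, p. 286.

Murtagh, B. A., and Sargent, R. W. H. (1970). Computational Experience with Quadratically Convergent Minimisation Methods, *The Computer Journal*, Vol. 13, p. 185.

Nocedal, J., and Wright, S. J. (2006). *Numerical Optimization*, 2nd edition, Springer: New York.

Powell, M. J. D. (1976). Some Global Convergence Properties of a Variable Metric Algorithm for Minimization without Exact Line Searches, *SIAM-AMS Proceedings*, Vol. 9, p. 53.

Wang, S., Fadili, J., and Ochs, P. (2024). Global Non-Asymptotic Super-Linear Convergence Rates of Regularized Proximal Quasi-Newton Methods on Non-Smooth Composite Problems, arXiv:2410.11676.

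Wolfe, P. (1969). Convergence Conditions for Ascent Methods, *SIAM Review*, Vol. 11, p. 226.

Ye, H., Lin, D., Zhang, Z., and Chang, X. (2021). Explicit Superlinear Convergence Rates of the SR1 Algorithm, arXiv:2105.07162.

Zoutendijk, G. (1970). Nonlinear Programming, Computational Methods, in *Integer and Nonlinear Programming* (ed. J. Abadie), North-Holland: Amsterdam, p. 37.
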